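# Lossless Reduction of $l_p$-Minimization to Schatten $p$-Minimization by Rounding Matrices to Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse signal recovery is usually described as the diagonal case of low-rank matrix recovery. However, taking the diagonal of a matrix can turn low rank into full support, and can increase the Schatten $p$-quasi-norm ($M_p$-norm) for $p<1$. We prove a rounding theorem without these defects. Every real matrix $X$ yields finitely many vectors $x_j$, each with at most $\operatorname{rank}(X)$ nonzero entries, whose second moments are the squared row norms and the $2\times2$ principal minors of $X$, and which satisfy $\sum_j\|x_j\|_p^2\le\|X\|_p^2$ for all $p\in(0,1]$ simultaneously. Consequently, every real measurement matrix has an explicit lift to a linear transformation on matrices, with more measurements and exactly the same restricted isometry constants of all orders. For $0<p\le 1$, the $l_p$-regularized least squares problem and its lifted $M_p$-regularized version have the same optimal value, and any candidate matrix can be rounded without loss. In particular, hardness results for sparse least squares pass to low-rank least squares with the same restricted condition numbers.

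**AMS Subject Classification:** 15A42, 90C26, 94A12

## 1 Introduction

In *low-rank matrix recovery* (LMR), a matrix $W\in\mathbb R^{m\times n}$ of small rank is to be found from linear measurements $b=\mathcal AW$; see Recht, Fazel and Parrilo [18]. We assume $m\le n$ throughout. A standard approach is *$M_p$-minimization*,

$$\min\ \|X\|_p^p\quad\text{s.t.}\quad \mathcal AX=b,\tag{1}$$

where $0<p\le1$ and $\|X\|_p=(\sum_i\sigma_i(X)^p)^{1/p}$ is formed from the singular values. Its counterpart in *sparse signal recovery* (SSR) is *$l_p$-minimization* [7, 8],

$$\min\ \|x\|_p^p\quad\text{s.t.}\quad Ax=b,\tag{2}$$

with $A\in\mathbb R^{s\times m}$. Both are usually analyzed through the *restricted isometry property* (RIP). The *restricted isometry constant* (RIC) $\delta_k(\mathcal A)$ is the least $\delta$ such that

$$\big|\,\|\mathcal AX\|^2-\|X\|_F^2\,\big|\le\delta\|X\|_F^2\qquad\text{whenever }\operatorname{rank}(X)\le k.$$

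The constant $\delta_k(A)$ is defined likewise over $k$-sparse vectors, i.e., those with $\|x\|_0\le k$.

Kong and Xiu [12] proved that $\delta_{4r}<\sqrt2-1$ makes (1) exact at rank $r$ for all $p\in(0,1]$, and that $\delta_{2r}<\sqrt2-1$ does the same for (2). Oymak, Mohan, Fazel and Hassibi [16] showed that sufficient RIP conditions for vectors are also sufficient for matrices when $p=1$. The concave Mirsky inequality [10, 20] extends this to $p<1$. Sharp constants have since been found to agree in the two settings in several cases, for instance by Cai and Zhang [5] and, for the rank-restricted LASSO, by Zhang [21].

These results compare guarantees. They do not turn a given sparse problem into an equivalent matrix problem with the same conditioning, and the obvious attempt fails. Let $d(X)$ be the diagonal of $X$, and let $J$ be the $m\times m$ matrix with all entries $1/m$. Then $\operatorname{rank}(J)=\|J\|_p=1$, whereas $d(J)$ has full support and $\|d(J)\|_p=m^{1/p-1}$. Measuring $Ad(X)$ together with all off-diagonal entries also changes the constants: for $A=(1,\dots,1)$ we have $\delta_1(A)=0$, but the image of $J$ has squared length $2-1/m$.

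This paper gives a reduction that loses nothing. If $A$ has columns $a_1,\dots,a_m$, define its *lift* by

$$\mathcal L_AX=\Big(\ \sum_{i=1}^mX_{ii}a_i,\ \ \big(X_{ij}a_i-X_{ji}a_j\big)_{1\le i\le m,\ i<j\le n}\Big),\tag{3}$$

where $X_{ji}a_j$ is read as zero for $j>m$. Our main result, Theorem 2.1, associates with every real matrix $X$ vectors $x_j$ that are $\operatorname{rank}(X)$-sparse, and weights $t_j\ge0$ with $\sum_jt_j^2=1$, such that

$$\sum_j\|Ax_j-t_jb\|^2=\|\mathcal L_AX-(b,0)\|^2,\qquad \sum_j\|x_j\|_p^2\le\|X\|_p^2 .$$

The same vectors and weights work for every $A$, every $b$ and every $p\in(0,1]$. It follows that, for all $\lambda\ge0$ and all $k$,

$$\min_{\|x\|_0\le k}\ \|Ax-b\|^2+\lambda\|x\|_p^p\ =\ \min_{\operatorname{rank}(X)\le k}\ \|\mathcal L_AX-(b,0)\|^2+\lambda\|X\|_p^p .$$

No RIP assumption or noise bound is needed for this identity. At the same time, $\mathcal L_A$ has the same RICs as $A$. It also satisfies the same restricted eigenvalue inequalities with a tolerance term, of the kind used in [14]. Counterexamples for SSR, such as those in [9], therefore hold for LMR with unchanged constants, and so does the conditional lower bound of Lin, Mirrokni and Woodruff [13].

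Three ingredients come from elsewhere. The variational formula in Lemma 2.2 is standard; see, e.g., [1]. Replacing monomials by principal minors is the minor lift studied by Blekherman, Kummer, Sanyal, Shu and Sun [4]. For an orthogonal projection $X$, our construction is the sequential sampling of a determinantal point process [15, 17]. The contribution here is an elimination step for arbitrary real matrices, together with the $M_p$-norm inequality it satisfies.

The paper is organized as follows. In Section 2 we introduce a block decomposition, prove the rounding theorem and apply it to the lift. In Section 3 we derive the consequences for recovery and computation.

## 2 The main results

For $X\in\mathbb R^{m\times n}$, let $\Gamma(X)$ be the symmetric $m\times m$ matrix with entries

$$\Gamma(X)_{ii}=\sum_{l=1}^nX_{il}^2,\qquad \Gamma(X)_{ij}=X_{ii}X_{jj}-X_{ij}X_{ji}\quad(i\ne j).$$

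Thus $\operatorname{tr}\Gamma(X)=\|X\|_F^2$. For the $m\times n$ diagonal matrix $\operatorname{Diag}(x)$ we have $\Gamma(\operatorname{Diag}(x))=xx^T$.

**Theorem 2.1** *For every $X\in\mathbb R^{m\times n}$ there are finitely many vectors $x_j\in\mathbb R^m$ and numbers $t_j\ge0$ such that*

*i) $\sum_jt_j^2=1$, $\ \sum_jt_jx_j=d(X)$ and $\sum_jx_jx_j^T=\Gamma(X)$;*

*ii) $\|x_j\|_0\le\operatorname{rank}(X)$ for every $j$;*

*iii) $\sum_j\|x_j\|_p^2\le\|X\|_p^2$ for every $p\in(0,1]$.*

The proof needs two lemmas on positive definite weights. Fix $p\in(0,1]$ and put $\alpha=p/(2-p)\in(0,1]$. For $P\succ0$ and a matrix $Y$ with the same number of rows, write

$$E_P(Y)=\operatorname{tr}(Y^TP^{-1}Y).$$

**Lemma 2.2** *For every real matrix $Y$,*

$$\|Y\|_p^2=\inf_{P\succ0}\ (\operatorname{tr}P^\alpha)^{1/\alpha}E_P(Y).$$

**Proof.** Horn's inequality [11, Theorem 3.3.14] states that $\sum_i\sigma_i(BC)^p\le\sum_i\sigma_i(B)^p\sigma_i(C)^p$. Since $1/p=1/(2\alpha)+1/2$, it combines with Hölder's inequality to give

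$$\|Y\|_p\le\|P^{1/2}\|_{2\alpha}\,\|P^{-1/2}Y\|_F .$$

Hence the infimum is at least $\|Y\|_p^2$. For $P=(YY^T+\varepsilon I)^{1-p/2}$ we have $E_P(Y)\le\|Y\|_p^p$, and $\operatorname{tr}P^\alpha\to\|Y\|_p^p$ as $\varepsilon\downarrow0$. As $1+1/\alpha=2/p$, equality follows. □

Every positive definite matrix of order at least two can be written as

$$P=\begin{pmatrix}w&wg^T\\ wg&S+wgg^T\end{pmatrix},\qquad w>0,\quad S\succ0 .\tag{4}$$

**Lemma 2.3** *Let $P$ be as in (4) with $g\ne0$. There is $\theta\in(0,1)$ such that*

$$P'=\begin{pmatrix}w/\theta&0\\0&S\end{pmatrix},\qquad P''=S+\frac{w}{1-\theta}\,gg^T$$

*satisfy $\operatorname{tr}(P')^\alpha\le\operatorname{tr}P^\alpha$ and $\operatorname{tr}(P'')^\alpha\le\operatorname{tr}P^\alpha$.*

**Proof.** First let $\theta\in(0,1)$ be arbitrary. For $z>0$, put $T=I+zS$ and $h=g^TT^{-1}g$. The determinant formula for a rank-one update gives

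$$\begin{aligned}
\det(I+zP)&=(1+zw+zwh)\det T,\\
\det(I+zP')&=(1+zw/\theta)\det T,\\
\det(I+zP'')&=(1+zwh/(1-\theta))\det T.
\end{aligned}$$

The first determinant is the convex combination of the other two with weights $\theta$ and $1-\theta$. By concavity of the logarithm,

$$\theta\log\det(I+zP')+(1-\theta)\log\det(I+zP'')\le\log\det(I+zP).$$

For $0<\alpha<1$ and $y\geq 0$, scaling shows that $\int_0^\infty\log(1+zy)\,z^{-1-\alpha}dz=c_\alpha y^\alpha$ with $0<c_\alpha<\infty$. Integrating the last inequality against $z^{-1-\alpha}dz$ therefore yields

$$\theta\operatorname{tr}(P')^\alpha+(1-\theta)\operatorname{tr}(P'')^\alpha\le\operatorname{tr}P^\alpha.\tag{5}$$

For $\alpha=1$, both sides of (5) equal $w+w\|g\|^2+\operatorname{tr}S$.

The continuous function $\operatorname{tr}(P')^\alpha-\operatorname{tr}(P'')^\alpha$ tends to $+\infty$ as $\theta\downarrow0$. Since $g\neq0$, it tends to $-\infty$ as $\theta\uparrow1$. At a zero of this function, (5) gives both inequalities. □

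We now introduce the block decomposition. Let $X\in\mathbb R^{n\times n}$ with $n\ge2$, and write

$$X=\begin{pmatrix}a&u^T\\c&D\end{pmatrix},\qquad a=\rho\gamma,\quad u=\rho\mu v,$$

where $\rho\in\mathbb R$, $\|v\|=1$, $\gamma,\mu\ge0$ and $\gamma^2+\mu^2=1$. If $u=0$, we take $\rho=a$, $\gamma=1$, $\mu=0$ and any unit vector $v$. Rotate the pair $(D,cv^T)$ by setting

$$D'=\gamma D-\mu cv^T,\qquad D''=\mu D+\gamma cv^T,$$

and define the two *branches* of $X$ by

$$X'=\begin{pmatrix}\rho&0\\0&D'\end{pmatrix},\qquad X''=\begin{pmatrix}0&0\\0&D''\end{pmatrix}.\tag{6}$$

We also use the $n\times(n-1)$ matrices

$$N'=\begin{pmatrix}-\mu v^T\\ \gamma I\end{pmatrix},\qquad N''=\begin{pmatrix}\gamma v^T\\ \mu I\end{pmatrix}.$$

Direct multiplication shows that

$$N'N'^T+N''N''^T=I,\qquad XN'=\begin{pmatrix}0\\D'\end{pmatrix},\qquad XN''=\begin{pmatrix}\rho v^T\\D''\end{pmatrix}.\tag{7}$$

**Lemma 2.4** *The branches (6) satisfy*

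*i) $\gamma\,d(X')+\mu\,d(X'')=d(X)$ and $\Gamma(X')+\Gamma(X'')=\Gamma(X)$;*

*ii) $\operatorname{rank}(X')\le\operatorname{rank}(X)$ and $\operatorname{rank}(X'')\le\operatorname{rank}(X)$.*

**Proof.** i) The first identity follows from $\gamma\rho=a$ and $\gamma D'+\mu D''=D$.

For the second, index the lower block by $2,\dots,n$. The $(1,1)$ entries agree because $\rho^2=a^2+\|u\|^2$. The $(1,j)$ entries agree because $\rho D'_{jj}=aD_{jj}-u_jc_j$. Each entry of $\Gamma$ is a quadratic form, so the mixed terms cancel under the rotation and

$$\Gamma(D')+\Gamma(D'')=\Gamma(D)+\Gamma(cv^T).$$

The $2\times2$ minors of $cv^T$ vanish, so $\Gamma(cv^T)$ is diagonal with entries $c_j^2$. The right-hand side is thus the lower block of $\Gamma(X)$.

ii) By (7), both $D'$ and $D''$ have rank at most $\operatorname{rank}(X)$. This settles $X''$, and also $X'$ when $\rho=0$. If $\rho\ne0$, the first row of $X$ is nonzero. The vectors in the range of $X$ with first coordinate zero then form a space of dimension $\operatorname{rank}(X)-1$. This space contains the columns of $XN'$, so $\operatorname{rank}(D')\le\operatorname{rank}(X)-1$. □

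The next inequality is the heart of the argument. Its proof uses a parameter $\theta$ that depends on $p$, but the branches do not depend on $\theta$. This is why one decomposition serves all $p$.

**Lemma 2.5** *For every $p\in(0,1]$, the branches (6) satisfy*

$$\|X'\|_p^2+\|X''\|_p^2\le\|X\|_p^2 .$$

**Proof.** Let $P$ be as in (4) with $g\neq0$, and take $\theta,P',P''$ from Lemma 2.3. For a scalar $\eta$ and a vector $y$, block inversion gives

$$\begin{pmatrix}\eta\\y\end{pmatrix}^TP^{-1}\begin{pmatrix}\eta\\y\end{pmatrix}=\frac{\eta^2}{w}+(y-\eta g)^TS^{-1}(y-\eta g).$$

By (7) we have $E_P(X)=E_P(XN')+E_P(XN'')$, and hence

$$E_P(X)=E_S(D')+\frac{\rho^2}{w}+E_S(D''-\rho gv^T).\tag{8}$$

Next, for every $\tau>0$,

$$y^T(S+\tau gg^T)^{-1}y\le\frac{\eta^2}{\tau}+(y-\eta g)^TS^{-1}(y-\eta g).\tag{9}$$

Indeed, $y=B\xi$ for $B=(\sqrt\tau\,g\ \ S^{1/2})$ and $\xi=(\eta/\sqrt\tau,\ S^{-1/2}(y-\eta g))$. The left side of (9) is $\xi^TB^T(BB^T)^{-1}B\xi$. This is at most $\|\xi\|^2$, because $B^T(BB^T)^{-1}B$ is an orthogonal projection.

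Apply (9) to the $j$th column of $D''$, with $\tau=w/(1-\theta)$ and $\eta=\rho v_j$, and sum over $j$. This gives

$$E_{P''}(D'')\le(1-\theta)\frac{\rho^2}{w}+E_S(D''-\rho gv^T).$$

Also $E_{P'}(X')=\theta\rho^2/w+E_S(D')$. Comparing with (8), we obtain

$$E_{P'}(X')+E_{P''}(D'')\le E_P(X).$$

Since $\|X''\|_p=\|D''\|_p$, Lemmas 2.2 and 2.3 now yield

$$\|X'\|_p^2+\|X''\|_p^2\le(\operatorname{tr}P^\alpha)^{1/\alpha}\big(E_{P'}(X')+E_{P''}(D'')\big)\le(\operatorname{tr}P^\alpha)^{1/\alpha}E_P(X).$$

By continuity, the outer inequality also holds when $g=0$. Taking the infimum over $P\succ0$ and using Lemma 2.2 again completes the proof. □

**Proof of Theorem 2.1.** Append zero rows to make $X$ square. The new diagonal entries of $\Gamma(X)$ are zero, so i) forces the new coordinates of every $x_j$ to vanish. We may therefore assume $m=n$. The case $n=1$ is trivial.

Call an index *cleared* in a matrix if its row and column vanish off the diagonal. After a simultaneous permutation of rows and columns, the decomposition (6) can be made at any index $i$, and it clears $i$ in both branches.

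Suppose that $1,\dots,i-1$ are already cleared and $i<n$. Then $u$ and $c$ are supported on the indices greater than $i$, and $v$ can be chosen with support there as well. The indices $1,\dots,i-1$ thus remain cleared in both branches.

Start from the single pair $(t,Y)=(1,X)$. For $i=1,\dots,n-1$, decompose each current matrix $Y$ at the index $i$, and replace $(t,Y)$ by the two pairs $(t\gamma,Y')$ and $(t\mu,Y'')$. By Lemma 2.4, the sums

$$\sum t^2,\qquad\sum t\,d(Y),\qquad\sum\Gamma(Y)$$

never change, and no rank exceeds $\operatorname{rank}(X)$. By Lemma 2.5, $\sum\|Y\|_p^2$ does not increase for any $p\in(0,1]$. After the last step every pair has the form $(t_j,\operatorname{Diag}(x_j))$, and i)–iii) follow. □

We now apply the theorem to the lift (3). Note that $\mathcal L_A\operatorname{Diag}(x)=(Ax,0)$.

**Theorem 2.6** *Let $A\in\mathbb R^{s\times m}$.*

*i) For $X\in\mathbb R^{m\times n}$, $b\in\mathbb R^s$ and $(t_j,x_j)$ as in Theorem 2.1,*

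$$\|\mathcal L_AX-(b,0)\|^2=\sum_j\|Ax_j-t_jb\|^2.\tag{10}$$

*ii) Fix a sign, $1\le k\le m$, $\beta\in\mathbb R$, $\tau\ge0$ and $q\in(0,1]$. Then*

$$\pm\|Ax\|^2\le\beta\|x\|^2+\tau\|x\|_q^2\quad\text{whenever }\|x\|_0\le k\tag{11}$$

*if and only if $\mathcal A=\mathcal L_A$ satisfies*

$$\pm\|\mathcal AX\|^2\le\beta\|X\|_F^2+\tau\|X\|_q^2\quad\text{whenever }\operatorname{rank}(X)\le k.\tag{12}$$

*In particular, $\delta_k(\mathcal L_A)=\delta_k(A)$ for every $k$.*

**Proof.** i) With $G=A^TA$, expanding (3) gives

$$\|\mathcal L_AX\|^2=\sum_iG_{ii}\sum_lX_{il}^2+\sum_{i\ne j}G_{ij}(X_{ii}X_{jj}-X_{ij}X_{ji})=\langle G,\Gamma(X)\rangle .$$

The left side of (10) is therefore $\langle G,\Gamma(X)\rangle-2\langle b,Ad(X)\rangle+\|b\|^2$. By Theorem 2.1 i), so is the right side.

ii) Restricting (12) to diagonal matrices gives (11). Conversely, if $\operatorname{rank}(X)\le k$, then (11) applies to every $x_j$. Sum over $j$, and use (10) with $b=0$, the identity $\sum_j\|x_j\|^2=\|X\|_F^2$, and Theorem 2.1 iii). □

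## 3 Consequences for SSR and LMR

We first compare the two optimization problems on a single instance. For $\lambda\ge0$, put

$$f(x)=\|Ax-b\|^2+\lambda\|x\|_p^p,\qquad F(X)=\|\mathcal L_AX-(b,0)\|^2+\lambda\|X\|_p^p .$$

**Theorem 3.1** *Let $A\in\mathbb R^{s\times m}$, $b\in\mathbb R^s$, $0<p\le1$ and $1\le k\le m$.*

*i) For every $X\in\mathbb R^{m\times n}$ there is a vector $x$ with $\|x\|_0\le\operatorname{rank}(X)$ and $f(x)\le F(X)$. It can be found in $n-1$ elimination steps, each using at most two evaluations of $F$. In particular, the minimum of $f$ over $k$-sparse vectors equals the minimum of $F$ over matrices of rank at most $k$.*

*ii) If $\lambda>0$, then $x^*$ is the unique minimizer of the former problem if and only if $\operatorname{Diag}(x^*)$ is the unique minimizer of the latter.*

*iii) A vector $x^*$ is the unique minimizer of (2) if and only if $\operatorname{Diag}(x^*)$ is the unique minimizer of $\|X\|_p$ subject to $\mathcal L_AX=(b,0)$.*

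**Proof.** i) By (10), Jensen's inequality and Theorem 2.1 iii),

$$\sum_{t_j>0}t_j^2f(x_j/t_j)\le\|\mathcal L_AX-(b,0)\|^2+\lambda\Big(\sum_{t_j>0}\|x_j\|_p^2\Big)^{p/2}\le F(X).\tag{13}$$

Thus some $x_j/t_j$ has the required properties. Since $F(\operatorname{Diag}(x))=f(x)$, the minima agree.

The same calculation for one step, using Lemmas 2.4 and 2.5, gives

$$\gamma^2F(X'/\gamma)+\mu^2F(X''/\mu)\le F(X),$$

where a term of weight zero is omitted. Appended zero rows stay zero in both branches. It therefore suffices to keep the better rescaled branch at each step.

ii) Suppose that $x^*$ is the unique vector minimizer and $X$ is a matrix minimizer. Then equality holds throughout (13). Hence $x_j=t_jx^*$ when $t_j>0$. Because $\lambda>0$, Theorem 2.1 iii) also forces $x_j=0$ when $t_j=0$. Theorem 2.1 i) now gives $d(X)=x^*$ and $\|X\|_F=\|x^*\|$, so $X=\operatorname{Diag}(x^*)$. The converse follows by restriction to diagonal matrices.

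iii) Suppose that $x^*$ is the unique minimizer of (2), and that $X$ is feasible with $\|X\|_p\le\|x^*\|_p$. By (10), $Ax_j=t_jb$ for every $j$. Thus $\|x_j\|_p\ge t_j\|x^*\|_p$, with equality only if $x_j=t_jx^*$. Theorem 2.1 iii) forces equality for every $j$, and we conclude as in ii). □

Next we compare whole families of guarantees. By a *RIP-type condition* $\mathcal H$ we mean any collection of inequalities of the form (11), read as (12) for transformations of matrices. This includes bounds on RICs of several orders, as in [12], and separate upper and lower bounds. In the following theorem, the implication from a) to b) is the argument of [10, 16, 20]. The converse comes from Theorem 2.6.

**Theorem 3.2** *Let $0<p\le1$, $r<m\le n$, and let $\mathcal H$ be a RIP-type condition. With no restriction on the number of measurements, the following are equivalent.*

*a) For every real $A$ with $m$ columns satisfying $\mathcal H$, each $r$-sparse $w$ is the unique minimizer of (2) with $b=Aw$.*

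*b) For every real linear $\mathcal A$ on $\mathbb R^{m\times n}$ satisfying $\mathcal H$, each $W$ of rank at most $r$ is the unique minimizer of (1) with $b=\mathcal AW$.*

*For any fixed $C>0$, the equivalence also holds when the two conclusions are replaced by*

$$\|x\|_p\le\|w\|_p\ \Rightarrow\ \|x-w\|\le C\|A(x-w)\|,$$

$$\|X\|_p\le\|W\|_p\ \Rightarrow\ \|X-W\|_F\le C\|\mathcal A(X-W)\|.$$

**Proof.** If $A$ satisfies $\mathcal H$, so does $\mathcal L_A$ by Theorem 2.6. Restricting b) to diagonal matrices gives a), in both versions.

For the other direction, let $\|X\|_p\le\|W\|_p$. Take a singular value decomposition $X-W=U\operatorname{Diag}(z)V^T$ with $z_1\ge\dots\ge z_m\ge0$. The concave Mirsky inequality [10] states that $\sum_i|\sigma_i(B)^p-\sigma_i(B')^p|\le\|B-B'\|_p^p$. Applied to $X-W$ and $-W$, it gives

$$\|W\|_p^p\ge\|X\|_p^p\ge\|W\|_p^p-\sum_{i\le r}z_i^p+\sum_{i>r}z_i^p .$$

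Hence $w=-(z_1,\dots,z_r,0,\dots,0)^T$ and $x=w+z$ satisfy $\|x\|_p\le\|w\|_p$. The matrix defined by $Ay=\mathcal A(U\operatorname{Diag}(y)V^T)$ satisfies $\mathcal H$. Moreover, $Az=\mathcal A(X-W)$ and $\|z\|=\|X-W\|_F$. Thus each version of a) implies the corresponding version of b). □

We turn to computation. The lift has polynomial size and is rational when $A$ is. So the hardness of computing or certifying RICs [3, 19] passes directly to LMR. The same is true of approximate least squares. Let $\kappa_k$ be the ratio of the largest to the smallest value of $\|Ax\|^2$ over unit $k$-sparse vectors, and define it likewise for matrices.

**Corollary 3.3** *Fix $\zeta\in(0,1]$. Suppose that a randomized polynomial-time algorithm, given any rational $(\mathcal A,b,k,\varepsilon)$, returns with probability at least $2/3$ a matrix $X$ whose rank $l$ and residual satisfy*

$$l=O\big(k\,\kappa_{l+k}^{1-\zeta}\big),\qquad \|\mathcal AX-b\|^2\le\min_{\operatorname{rank}(Y)\le k}\|\mathcal AY-b\|^2+\varepsilon .$$

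*Then an algorithm with the same guarantee exists for sparse least squares.*

Lin, Mirrokni and Woodruff [13] exclude such an algorithm for sparse least squares, as conjectured in [2], assuming the randomized exact-volume Small-Set Expansion Hypothesis. Under that hypothesis, the matrix algorithm cannot exist either.

**Proof.** Run the algorithm on $\mathcal L_A$ and $(b,0)$ with accuracy $\varepsilon/2$. By Theorems 2.6 and 3.1, the condition numbers and the optimal value are unchanged. It remains to round the output $X$ using polynomially many bits. When $a\ne0$ and $u\ne0$, the rescaled branches are the rational matrices

$$\frac{X'}{\gamma}=\begin{pmatrix}(a^2+\|u\|^2)/a&0\\0&D-cu^T/a\end{pmatrix},\qquad \frac{X''}{\mu}=\begin{pmatrix}0&0\\0&D+a\,cu^T/\|u\|^2\end{pmatrix}.$$

Otherwise the only branch of positive weight is block diagonal with blocks $a$ and $D$.

Take $\lambda=0$, put $\eta=\varepsilon/(8+8\|X\|_F^2)$, and select branches using $F(Y)+\eta\|Y\|_F^2$. The one-step inequality in Theorem 3.1 still holds, since $\|Y\|_F^2=\operatorname{tr}\Gamma(Y)$. This keeps the norms of the iterates at most exponential in a polynomial of the input length.

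After each step, factor the uncleared block by Gaussian elimination with complete pivoting. The entries of one factor are at most $1$ in modulus, and those of the other are at most $2^n$ times the largest entry of the block. Truncate both factors and the cleared diagonal entries. This does not increase the rank, and polynomially many bits suffice to change the objective by at most $\varepsilon/(8n)$.

The final vector is $l$-sparse, and its squared residual is within $3\varepsilon/4$ of the optimum. Adding sufficiently small entries makes its support size exactly $l$, at an extra cost of at most $\varepsilon/4$. □

The lift uses many measurements, but their number can be reduced at an arbitrarily small cost in the RICs.

**Proposition 3.4** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1$, and let $\Phi$ have $N\ge C_0nk/\varepsilon^2$ rows and independent $\mathcal N(0,1/N)$ entries. With probability at least $1/2$,*

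$$|\delta_l(\Phi\mathcal L_A)-\delta_l(A)|\le\varepsilon(1+\delta_k(A))\qquad\text{for all }l\le k .$$

**Proof.** Let $K$ be the maximum of $|\langle(\Phi^T\Phi-I)\mathcal L_AX,\mathcal L_AY\rangle|$ over $X,Y$ of unit Frobenius norm and rank at most $k$. These matrices have a $1/8$-net of size at most $72^{(m+n+1)k}$ [6, Lemma 3.1]. By Theorem 2.6, Bernstein's inequality and a union bound, the maximum $K_0$ over pairs from the net is at most $\varepsilon(1+\delta_k(A))/2$ with probability at least $1/2$.

A matrix of rank at most $2k$ is the sum of two mutually orthogonal matrices of rank at most $k$. Hence $K\le K_0+(\sqrt2/4)K$, and so $K\le2K_0$. The claim follows from $\delta_l(\mathcal L_A)=\delta_l(A)$. □

We close with the limits of these results. Lemma 2.5 does not extend to $1<p<2$: it fails at $p=3/2$ for $X=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. There is also no complex-linear analogue of Theorem 2.6. By polarization, a complex-linear map on $\mathbb C^{m\times n}$ with $\delta_1=0$ is an isometry, whereas $A=(1,1)$ has $\delta_1=0$ and $\delta_2=1$. Finally, we do not know whether the lift preserves the restricted orthogonality constants considered in [16].

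## References

[1] Argyriou A, Micchelli C A, Pontil M and Ying Y 2007 A spectral regularization framework for multi-task structure learning *Advances in Neural Information Processing Systems* **20**

[2] Axiotis K and Sviridenko M 2021 Sparse convex optimization via adaptively regularized hard thresholding *J. Mach. Learn. Res.* **22**

[3] Bandeira A S, Dobriban E, Mixon D G and Sawin W F 2013 Certifying the restricted isometry property is hard *IEEE Trans. Inf. Theory* **59** 3448-3450

[4] Blekherman G, Kummer M, Sanyal R, Shu K and Sun S 2021 Linear principal minor polynomials: hyperbolic determinantal inequalities and spectral containment *arXiv:2112.13321*

[5] Cai T T and Zhang A 2014 Sparse representation of a polytope and recovery of sparse signals and low-rank matrices *IEEE Trans. Inf. Theory* **60** 122-132

[6] Candès E J and Plan Y 2010 Tight oracle bounds for low-rank matrix recovery from a minimal number of random measurements *arXiv:1001.0339*

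[7] Candès E J and Tao T 2005 Decoding by linear programming *IEEE Trans. Inf. Theory* **51** 4203-4215

[8] Chartrand R 2007 Exact reconstruction of sparse signals via nonconvex minimization *IEEE Signal Process. Lett.* **14** 707-710

[9] Davies M E and Gribonval R 2009 Restricted isometry constants where $l_p$ sparse recovery can fail for $0<p\le1$ *IEEE Trans. Inf. Theory* **55** 2203-2214

[10] Foucart S 2018 Concave Mirsky inequality and low-rank recovery *SIAM J. Matrix Anal. Appl.* **39** 99-103

[11] Horn R A and Johnson C R 1991 *Topics in Matrix Analysis* (Cambridge University Press)

[12] Kong L and Xiu N Exact low-rank matrix recovery via nonconvex $M_p$-minimization *Preprint, Beijing Jiaotong University*

[13] Lin H, Mirrokni V and Woodruff D P 2026 The condition-number barrier in sparse least squares *arXiv:2608.02588*

[14] Loh P-L and Wainwright M J 2012 High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity *Ann. Statist.* **40** 1637-1664

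[15] Lyons R 2003 Determinantal probability measures *Publ. Math. IHÉS* **98** 167-212

[16] Oymak S, Mohan K, Fazel M and Hassibi B 2011 A simplified approach to recovery conditions for low rank matrices *arXiv:1103.1178*

[17] Poulson J 2020 High-performance sampling of generic determinantal point processes *Phil. Trans. R. Soc. A* **378** 20190059

[18] Recht B, Fazel M and Parrilo P A 2010 Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization *SIAM Review* **52** 471-501

[19] Tillmann A M and Pfetsch M E 2014 The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing *IEEE Trans. Inf. Theory* **60** 1248-1259

[20] Yue M-C and So A M-C 2016 A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery *Appl. Comput. Harmon. Anal.* **40** 396-416

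[21] Zhang R Y 2026 Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO *arXiv:2608.29018*
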